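# The Hardness of Robust Centering for Affine Equivariant Estimators and Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

Robust principal component analysis (PCA) often starts by computing a center, before any outlier is known. We prove that this first step is intractable in the worst case. Suppose that all but a small constant fraction of the points lie on a hyperplane, in general position within it. Unless NP = RP, no polynomial time algorithm always returns a point of that hyperplane. We deduce that no polynomial time affine equivariant estimator of location withstands a constant fraction of outliers. Here "withstands" means that the estimate is at most exponentially large in a polynomial of the bit length of the clean data, for all clean data in general position. If 3SAT has no randomized subexponential algorithm, the same conclusions hold for a fraction $m^{-c}$ of outliers in dimension $m$, for some constant $c>0$, even with polynomially many points. The results apply to all such estimators, and not only to those defined by a particular objective.

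**Additional Key Words and Phrases:** Robust PCA, Centering, Breakdown Point, Affine Equivariance, Sparse Vectors.

## 1 INTRODUCTION

Robust centered PCA fits an affine subspace to $n$ points in dimension $m$ after discarding $k$ outliers. The center that it needs is the center of the non-outliers, while the outliers are recognized by their position relative to the fitted model. He, Wan, Jin and Schweitzer [13] call this a "chicken and egg" problem. They point out that several algorithms fix a center in advance and may then discard the wrong points. Their bias method avoids the choice of a center by appending a constant coordinate to the data. This leaves open whether a better initial center would have been enough.

Robust statistics has long studied a closely related question. It asks for a center that follows affine changes of coordinates, that resists a constant fraction of outliers, and that can be computed efficiently. Any two of these properties are available.

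- The mean is equivariant and fast.
- The coordinatewise median is resistant and fast.
- The minimum covariance determinant (MCD) estimator is equivariant, and it is resistant on data in general position [17, 19].

Classical equivariant M-estimators resist a fraction of only about $1/m$ [18]. Practical substitutes for the MCD either rely on random starts [20] or give up exact equivariance [14]. Recent algorithms for centerpoints run in time polynomial in the dimension [4, 8, 9], and their guarantees also stop at a fraction of about $1/m$.

The earlier negative results that we know do not exclude an estimator with all three properties. Bernholt [2] proves NP-hardness for a list of specific estimators. Other results concern the recovery of an entire subspace [12, 15, 22]. Chen and Cherapanamjeri [5] prove an information theoretic barrier at the fraction $1/(m+1)$, for error bounds that must hold uniformly over nearly degenerate clean data. That barrier does not apply to the classical breakdown point, where the bound may depend on the clean data.

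Our main contribution is a proof that the three properties are incompatible unless NP = RP. This holds already when $n$ is a constant multiple of $m$. We take resistance to mean that the estimate stays below $2^{\mathrm{poly}}$, where the polynomial is in the bit length of the clean data. The MCD meets this requirement, and we show that some such bound is needed for the question to be meaningful. Under a stronger assumption, implied by the randomized exponential time hypothesis, even a fraction $m^{-c}$ of outliers cannot be resisted, for any polynomial number of points $n\ge 2m$.

The same argument answers the question about initial centering, with no equivariance assumption. In the same settings, no deterministic polynomial time choice of a single center guarantees a finite approximation ratio for robust centered PCA of rank $m-1$.

To see the idea, suppose that the non-outliers lie in a very thin slab. Stretching the slab turns them into ordinary clean data and sends the outliers far away. A resistant equivariant center must therefore lie close to the slab. It thus reveals one linear equation satisfied by the coefficients of the slab's hyperplane. We show how to collect enough equations to determine those coefficients, and how to make the coefficients encode a satisfying assignment.

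The main difficulty is that the clean data must be in general position. For this we need a linear space that hides one sparse vector, while *every other* direction in the same space is much denser. Hardness of approximating the sparsest vector does not provide such a gap. We construct it in Theorem A.

Several ingredients come from earlier work. The stretching argument is the classical link between breakdown and exact fit [19]. The use of codes with many light words follows Dumer, Micciancio and Sudan [7]. Forcing tensors of high rank to be dense, through the supports of subcodes, is an idea of Austrin and Khot [1], developed over the reals by Bhattiprolu, Guruswami, Lee and Ren [3]. Our light words are similar to the even covers of random hypergraphs in Feige, Kim and Ofek [10]. We also use the isolation theorem of Valiant and Vazirani [23], and rounding in the style of Frank and Tardos [11].

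### Paper organization

Section 2 defines the centering problems and the complexity assumptions. Section 3 describes two reductions and proves their correctness. The hardness theorems are in Section 4, and their hypotheses are discussed in Section 5. Theorem A is proved in the appendix.

## 2 THE CENTERING PROBLEMS

A dataset is a rational $m\times n$ matrix $X=(x_1,\dots,x_n)$. Its bit length is denoted by $\langle X\rangle$. It is in *general position* if every $m+1$ of its points are affinely independent. We assume throughout that $m\ge2$, $n\ge 2m$, and $k\le n/4$. Algorithms are deterministic unless stated otherwise.

### Initial centering

Let $E_{rc}(X)$ be the smallest average squared distance of $n-k$ points of $X$ from an affine subspace of dimension $r$. This is the optimal error of robust centered PCA. Let $E_{ru}(X-\mu)$ be the same minimum over subspaces that pass through $\mu$. This is the best error attainable after committing to the center $\mu$.

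### Equivariant centering

An estimator $T$ maps each dataset to a point of $\mathbb R^m$. It is *efficient* if $T(X)$ can be approximated within $2^{-q}$ in time polynomial in $\langle X\rangle+q$. It is *affine equivariant* if $T(A(X))=A(T(X))$ for every invertible rational affine map $A$, applied to each point.

Let $n$ and $k$ be functions of $m$. We say that $T$ *withstands $k$ outliers* if there is a polynomial $P$ such that, for all sufficiently large $m$,

$$\|T(Y')\|\le 2^{P(\langle Y\rangle)} \tag{1}$$

whenever $Y$ is an $m\times n$ dataset in general position and $Y'$ differs from $Y$ in at most $k$ points. The classical breakdown point asks only for a finite bound that depends on $Y$. The difference is discussed in Section 5.

### Locating a hyperplane

A dataset is *flat* if there are a hyperplane $H$ and a set $I$ of at least $n-k$ indices such that:

- $x_i\in H$ for all $i\in I$;
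- every $m$ of the points indexed by $I$ are affinely independent.

The other points are arbitrary. Any hyperplane that contains $n-k$ data points contains at least $n-2k\ge m$ points indexed by $I$, and therefore equals $H$.

A *locator* is an algorithm that takes $X$ and $q$, runs in time polynomial in $\langle X\rangle+q$, and returns a rational point. If $X$ is flat and $m$ is sufficiently large, this point must be within distance $2^{-q}$ of $H$.

### The two settings

Each of our hardness results holds in both of the following settings.

**Setting I.** Assume NP $\ne$ RP. Fix any integer $C\ge2$ and any rational $0<\alpha\le1/4$. Let $n=Cm$ and $k=\lfloor\alpha n\rfloor$.

**Setting II.** Assume that for some $a>0$ no randomized algorithm decides 3SAT on formulas of length $\nu$ in time $2^{O(\nu^a)}$. Let $n\ge2m$ be any polynomial in $m$ with integer coefficients, and let $k=\lfloor n/m^{c}\rfloor$. The constant $c>0$ depends only on $a$, and is chosen in the proof of Theorem 1.

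## 3 THE REDUCTIONS

The first reduction turns an equivariant estimator into a locator. It uses the estimator as a black box and changes only its input.

**Algorithm 1: Locating a hyperplane with an equivariant estimator.**

**Input:** a flat dataset $X$, an accuracy $q$, and an estimator $T$.

**Output:** a point within $2^{-q}$ of $H$.

**Step 1.** Select large integers $M_1,M_2$ and a small rational $\eta>0$, as specified in the proof of Lemma 1. Set $d=(1,M_1,\dots,M_1^{m-1})^T$ and $g_i=M_2^{\,i}$.

**Step 2.** Form the dataset $X_\eta$ with the points $x_i+\eta g_i d$.

**Step 3.** Return an approximation of $T(X_\eta)$ within $2^{-q-1}$.

The second reduction uses a locator to find a sparse vector. The *weight* of a vector is the number of its nonzero entries. Let $L\subseteq\mathbb Q^N$ be a linear space, and let $f\in L$ be a 0/1 vector of weight $W\ge 1$. We call $f$ *$\Gamma$-isolated* if every vector of $L$ that is not a multiple of $f$ has weight at least $\Gamma W$. This property passes to every subspace of $L$ that contains $f$.

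**Algorithm 2: Finding an isolated vector with a locator.**

**Input:** linear equations defining $L\subseteq\mathbb Q^N$, the weight $W$, and a locator for $m,n,k$, where $m\ge2N$.

**Output:** a list of at most $N$ vectors.

Repeat the following steps while $L\neq\{0\}$.

**Step 1.** Let $s=\dim L$. By Gaussian elimination find coordinates $i_1,\dots,i_s$ and a basis $u_1,\dots,u_s$ of $L$ whose restriction to these coordinates is the identity matrix. Add $u_s$ to the list. Stop if $s=1$.

**Step 2.** For $j=1,\dots,n$ draw $R_j\subseteq[N]$ by including each coordinate independently with probability $\theta=k/(4nW)$. Draw $\rho_j\in\mathbb Z^N$ supported on $R_j$, and $\zeta_j\in\mathbb Z^{m+1-s}$. Their free entries are independent and uniform in $\{1,\dots,2^{3n}\}$. Set
$$v_j=(\zeta_j,\ \rho_j^Tu_1,\ \dots,\ \rho_j^Tu_s)\in\mathbb Q^{m+1}.$$

**Step 3.** Divide $v_j$ by its last coordinate and write the result as $(x_j,1)$. If that coordinate is zero, set $x_j=0$.

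**Step 4.** Run the locator on $X=(x_1,\dots,x_n)$ with $q=3N^2$, obtaining $\mu$. Let $\omega$ consist of the last $s$ coordinates of $(\mu,1)$, and let $\beta=\omega/\|\omega\|_\infty$.

**Step 5.** Find an integer $1\le Q\le2^{2s^2}$ and $z\in\mathbb Z^s$ with $\|Q\beta-z\|_\infty\le1/(2s)$.

**Step 6.** Add the equation $\sum_{b=1}^s z_b\,u(i_b)=0$ to the equations that define $L$.

Step 3 is the bias method in reverse. It creates a bias coordinate and then removes it, turning an uncentered problem into a centered one. The origin is a useless point of every uncentered hyperplane. After Step 3 this answer is no longer available, because the last entry of $\omega$ is 1.

Step 5 takes polynomial time by Proposition 1.39 of [16]. Given $\beta\in\mathbb Q^s$ and a rational $0<\epsilon<1$, that result finds $z\in\mathbb Z^s$ and an integer $1\le Q\le2^{s(s+1)/4}\epsilon^{-s}$ with $\|Q\beta-z\|_\infty\le\epsilon$. Rational probabilities are simulated by fair coins, with an exponentially small error that we ignore.

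### 3.1 Correctness

**Lemma 1:** If $T$ is efficient, affine equivariant, and withstands $k$ outliers, then Algorithm 1 is a locator.

**Proof:** Let $X$ be flat. Call a rational object *short* if its bit length is bounded by a fixed polynomial in $\langle X\rangle$.

1. By Cramer's rule $H$ has a short nonzero normal $\xi$. The number $\xi^Td$ is a nonzero polynomial in $M_1$ with short coefficients. By Cauchy's bound on roots, a choice $M_1=2^{\mathrm{poly}(\langle X\rangle)}$ guarantees $\xi^Td\ne0$. This choice does not require knowing $H$.

2. For $i\in I$ define $y_i=x_i+g_id$. Take $J\subseteq I$ of size $m+1$. The columns $(x_j,1)$, $j\in J$, are linearly dependent. Multilinearity of the determinant therefore gives
$$\det\big((y_j,1)\big)_{j\in J}=\sum_{j\in J}M_2^{\,j}D_j ,$$
where $D_j$ is the determinant of the columns $(x_i,1)$, $i\in J$, with column $j$ replaced by $(d,0)$. Each $D_j$ is short. It is nonzero because the other $m$ points affinely span $H$ and $\xi^Td\ne0$. Hence a choice $M_2=2^{\mathrm{poly}(\langle X\rangle)}$ puts the points $y_i$ in general position.

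3. Complete these points to a dataset $Y$ of $n$ points in general position, by adding points $(t,t^2,\dots,t^m)$ one at a time. At most $2^n$ hyperplanes must be avoided, and each excludes at most $m$ values of $t$. So positive integers $t\le m2^n+1$ suffice. The dataset $Y$ is short and **does not depend on $\eta$**. We can therefore compute, from $\langle X\rangle$ alone, a short number $B\ge2^{P(\langle Y\rangle)}+\max_i\|x_i\|$. Set $\eta=2^{-q-1}/B$.

4. Let $A$ be the affine map that fixes $H$ pointwise and multiplies the direction $d$ by $1/\eta$. It is rational and invertible, and it multiplies distances from $H$ by $1/\eta$. For $i\in I$ it sends $x_i+\eta g_id$ to $y_i$. Thus $A(X_\eta)$ differs from $Y$ in at most $k$ points.

5. By (1), the distance of $T(A(X_\eta))$ from $H$ is at most $B$. By equivariance, the distance of $T(X_\eta)$ from $H$ is at most $\eta B=2^{-q-1}$.

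All numbers used by the algorithm have length polynomial in $\langle X\rangle+q$. ■

**Lemma 2:** Algorithm 2 runs in time polynomial in $n$ and in the length of its input. Suppose that $f$ is $\Gamma$-isolated in $L$, that $k\ge\sqrt m$, and that

$$\Gamma\ \ge\ \frac{4n}{k}\,\ln\frac{44\,n^2}{km}. \tag{2}$$

Then the list contains $f$ with probability $1-o(1)$ as $m\to\infty$.

**Proof:**

1. *Running time.* Since $\|\beta\|_\infty=1$ and $Q\ge1$, the vector $z$ is nonzero. Each round thus lowers $\dim L$ by one, and there are at most $N$ rounds. The entries of $z$ have $O(N^2)$ bits, whatever the locator returns. Hence the description of $L$ stays of polynomial length.

2. *The invariant.* Consider a round that starts with $f\in L$. If $u_s$ is a multiple of $f$ then $u_s=f$, since $u_s(i_s)=1$, and we are done. This includes the case $s=1$. Otherwise it suffices to show that $f$ survives the round, except with probability $e^{-k/6}+2^{-m}+2^{-n}$. The sum of this bound over $N\le m$ rounds is $o(1)$.

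3. *Missing a large set.* By (2), the probability that $R_j$ misses a fixed set of at least $\Gamma W$ coordinates is at most
$$e^{-\theta\Gamma W}\le \frac{km}{44n^2}. \tag{3}$$

4. *Few outliers.* Call $j$ *good* if $R_j$ misses the support of $f$ and meets the support of $u_s$. By (3), an index fails to be good with probability at most $\theta W+km/(44n^2)\le k/(2n)$. By the Chernoff bound, at least $n-k$ indices are good, except with probability $e^{-k/6}$.

5. *Large sets are met often.* Let $t=\lceil m/2\rceil$. The probability that some set of at least $\Gamma W$ coordinates is missed by $t$ of the sets $R_j$ is at most
$$2^N\binom nt\Big(\frac{m}{44n}\Big)^t\le2^N\Big(\frac{2e}{44}\Big)^t\le2^{m/2}\,8^{-m/2}=2^{-m}.$$
Fix sets $R_j$ for which neither of the failures in parts 4 and 5 occurs.

6. *Generic independence.* Let $J$ be a set of $m$ good indices. We select $s-1$ distinct indices $j\in J$, with one coordinate from each selected $R_j$, so that these coordinates are independent linear forms on $L$.

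   Suppose that fewer than $s-1$ have been selected. Their common kernel has dimension at least 2, so it contains a vector $u$ that is not a multiple of $f$. By part 5, more than $m/2\ge s$ indices $j\in J$ have $R_j$ meeting the support of $u$. Select an unused one, together with a coordinate of $R_j$ where $u$ is nonzero. This extends the independent set.

   Now specialize the free entries. For each selected $j$ let $\rho_j$ be the unit vector of its coordinate, and let $\zeta_j=0$. For the other $m+1-s$ indices of $J$ let $\rho_j=0$, and let the $\zeta_j$ be distinct unit vectors. The vectors $v_j$, $j\in J$, are then independent. So one of their $m\times m$ minors is a nonzero polynomial of degree at most $m$ in the free entries.

7. *Independence.* For each good $j$, the last coordinate of $v_j$ is a nonzero linear polynomial in the free entries. Apply the Schwartz–Zippel lemma to these polynomials and to one minor for each $J$. None of them vanishes, except with probability $(n+m2^n)2^{-3n}\le2^{-n}$. In that case every $m$ good points $x_j$ are affinely independent.

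8. *The hyperplane.* Write $f=\sum_b\phi_bu_b$, where $\phi_b=f(i_b)\in\{0,1\}$. Let $H$ be the set of $x$ for which the last $s$ coordinates of $(x,1)$ are orthogonal to $\phi$. It is a hyperplane, because $f$ is not a multiple of $u_s$. Each good point lies on $H$, because $\rho_j^Tf=0$. Hence $X$ is flat, and the locator gives
$$|\phi^T\beta|\le|\phi^T\omega|\le s\,2^{-q}.$$

9. *Rounding.* Since $2\le s\le N$,
$$|\phi^Tz|\le Q\,|\phi^T\beta|+s\cdot\frac1{2s}\le N2^{-N^2}+\frac12<1.$$
The left side is an integer, so $\phi^Tz=0$. Thus $f$ satisfies the equation added in Step 6. ■

## 4 THE HARDNESS OF CENTERING

The results of this section rest on the following theorem, whose proof is in the appendix.

**Theorem A:** There is a randomized algorithm that takes a 3CNF formula with $w$ clauses, $w$ sufficiently large, and an integer $1\le\ell\le w$. In time $w^{O(\ell)}$ it outputs equations for a space $L\subseteq\mathbb Q^N$ with $2N\le w^{50\ell}$. If the formula has exactly one satisfying assignment, then with probability at least $1/5$ the space contains a $\Gamma$-isolated vector $f$ of weight $W$, where

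$$W=(2w)^\ell,\qquad \Gamma=\frac{(\ell-1)!}{(2\cdot10^6)^\ell}.$$

The assignment can be read from $f$ in time $w^{O(\ell)}$.

**Theorem 1:** In Setting I and in Setting II there is no locator.

**Proof:** Suppose that there is one. We decide the satisfiability of a 3CNF formula of length $\nu$.

1. The reduction of Valiant and Vazirani [23], followed by the standard parsimonious conversion to 3CNF, runs in randomized polynomial time. It maps an unsatisfiable formula to an unsatisfiable one. It maps a satisfiable formula to one with exactly one satisfying assignment, with probability $1/\mathrm{poly}(\nu)$. By repeating clauses we may assume that the result has $w=\nu^{b}$ clauses, for an absolute integer $b\ge 1$.

2. Apply Theorem A, and run Algorithm 2 with $m=w^{50\ell}$. Accept only if a vector of the list yields a satisfying assignment. An unsatisfiable formula is never accepted. If the numerical conditions of Lemma 2 hold, a satisfiable formula is accepted with probability $1/\mathrm{poly}(\nu)$. Repetition raises this to $2/3$, in total time $w^{O(\ell)}$.

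3. In Setting I we have $k\ge\sqrt m$ for large $m$, and the right side of (2) is bounded by a constant. Since $\Gamma\to\infty$ with $\ell$, a constant $\ell$ satisfies (2). The total time is polynomial, which gives NP = RP.

4. In Setting II we may assume that $a\le1$ is rational. Let $\epsilon=a/(2b)$, $c=\epsilon/200$, and $\ell=\lceil w^\epsilon\rceil$. For large $w$,
$$\Gamma\ge\ell^{\ell/2}\ge w^{\epsilon\ell/2}=m^{2c}.$$
The right side of (2) is $O(m^c\log m)$, and $\sqrt m\le k\le n/4$. So Lemma 2 applies. The total time is $2^{O(\nu^{a/2}\log\nu)}$, which contradicts the assumption. ■

**Theorem 2:** In Setting I and in Setting II, no efficient affine equivariant estimator withstands $k$ outliers in the sense of (1).

**Proof:** Combine Lemma 1 and Theorem 1. ■

**Theorem 3:** Let $r=m-1$. In Setting I and in Setting II, no polynomial time algorithm computes a rational center $\mu$ such that $E_{ru}(X-\mu)=0$ whenever $E_{rc}(X)=0$. In particular, none guarantees $E_{ru}(X-\mu)\le F\cdot E_{rc}(X)$ for a finite factor $F$, even one that depends on $X$.

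**Proof:** A flat dataset has $E_{rc}(X)=0$. If $E_{ru}(X-\mu)=0$, then some hyperplane through $\mu$ contains $n-k$ data points. That hyperplane is $H$, so the algorithm would be a locator. ■

Robust PCA is also computed from the eigenvectors of a robust covariance matrix. The same obstacle applies there.

**Corollary 1:** Let $\Sigma(X)$ be a rational positive semidefinite matrix computable in polynomial time. Suppose that $\Sigma(A(X))=G\,\Sigma(X)\,G^T$ for every invertible rational affine map $A$ with linear part $G$. In Setting I and in Setting II there is no polynomial $P$ such that, for all large $m$ and all $Y,Y'$ as in (1), the matrix $\Sigma(Y')$ is invertible with condition number at most $2^{P(\langle Y\rangle)}$.

**Proof:** Suppose that $P$ exists. Measure distances in the norm $(v^T\Sigma(X)^{-1}v)^{1/2}$. Among the balls that are centered at a data point and contain more than $n/2$ data points, take a smallest one, breaking ties by index. Let $T(X)$ be its center. If $\Sigma(X)$ is singular let $T(X)=x_1$. This estimator is efficient and affine equivariant.

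On input $Y'$ the selected ball contains a point of $Y$. Its radius is at most the diameter of $Y$ in the same norm. So the Euclidean distance of $T(Y')$ from that point is at most $2^{P(\langle Y\rangle)/2}$ times the Euclidean diameter of $Y$. This contradicts Theorem 2. ■

## 5 THE ROLE OF THE HYPOTHESES

### The bound (1) is attainable in exponential time

Among all subsets of $\lfloor(n+m+1)/2\rfloor$ points, the MCD estimator selects one whose scatter matrix $\sum(x_i-\bar x)(x_i-\bar x)^T$ has the least determinant, with ties broken by index. It returns the mean $\bar x$ of that subset.

The classical breakdown argument [17, 19] gives (1) for $k\le\lfloor(n-m-1)/2\rfloor$. The selected subset contains $m+1$ clean points, so its least eigenvalue is at least $2^{-\mathrm{poly}(\langle Y\rangle)}$. Its determinant is at most that of a clean subset. Its largest eigenvalue is therefore at most $2^{\mathrm{poly}(\langle Y\rangle)}$, and this bounds the squared distance of $\bar x$ from a clean point.

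### Some quantitative bound is necessary

If (1) is replaced by finiteness alone, padding gives a polynomial time estimator of no practical value. Append the bias 1 to each point and compute the reduced row echelon form of the resulting matrix, which is an affine invariant. If its bit length is at least $2^n$, return the MCD; exhaustive search is then polynomial in the input length. Otherwise return the mean.

A corrupted dataset is determined by its echelon form together with $m+1$ of its clean points and their indices. For a fixed $Y$ the mean is therefore used on only finitely many $Y'$. So the estimate is bounded whenever the MCD is.

### Randomization

A random data point of a flat dataset lies on $H$ with probability at least $1-k/n$. Our results concern committing to one center that is reliably correct. Algorithm 2 makes at most $m/2$ calls to the locator, so Theorem 1 also excludes randomized locators that fail with probability at most $1/m$. The same extension holds for Theorem 3, and for Theorem 2 with equivariance in distribution.

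### Fewer outliers and random data

If $k<n/(m+1)$, a centerpoint lies in the convex hull of every $n-k$ data points, and hence on $H$. Such a point can be computed in randomized polynomial time [9]. Under the assumption of Setting II, the fraction of outliers that a randomized locator can handle thus lies between about $1/m$ and $m^{-c}$.

Our theorems are worst case statements over clean data in general position. They do not conflict with efficient robust estimation under distributional assumptions, as in [6].

## 6 CONCLUDING REMARKS

The bias method lets robust PCA proceed without an initial center. Theorem 3 gives a complexity theoretic reason for doing so: in the worst case, an efficiently chosen center can lose an unbounded factor. Theorem 2 shows that the computational difficulty of the known high breakdown equivariant estimators is not an accident of their definitions. Unless NP = RP, it is shared by every affine equivariant estimator that satisfies (1) for a constant fraction of outliers.

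Two questions remain open. We did not optimize $c$, and we do not know whether it can be taken arbitrarily close to 1. We also do not know whether the conclusions of Setting II follow from NP $\ne$ RP alone.

## 7 APPENDIX: CONSTRUCTION OF AN ISOLATED VECTOR

In this appendix we prove Theorem A. We first build a random linear space in which the satisfying assignment has one representative, of weight $2w$, and in which subspaces of dimension $r\le w$ have support $\Omega(rw)$. We then pass to symmetric tensors of order $\ell$. An unwanted tensor must have rank at least $\ell$ when flattened to a matrix. Each order then contributes a factor proportional to that rank, which produces the factorial in $\Gamma$.

**Notation.** Let $h=w^{12}$ and $\delta=w/10^6$. Write $(h)_j=h(h-1)\cdots(h-j+1)$. Let $\Omega$ be the set of pairs $(t^+,t^-)\in[h]^w\times[h]^w$ in which $t^+$ has distinct entries and $t^-$ is a rearrangement of $t^+$. Then

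$$|\Omega|=(\bar h\bar w)^w,\qquad \bar h=((h)_w)^{1/w}\in[h-w,h],\qquad \bar w=(w!)^{1/w}\in[w/e,w].$$

Select a dyadic probability $p$ with $O(\log w)$ bits such that

$$\lambda:=|\Omega|^4p^{2w}\in[1/3,\,2/3]. \tag{4}$$

For large $w$ this implies $p\le(\bar h\bar w)^{-2}\le9/(hw)^2$.

There are $2w$ *colors*, each consisting of a sign $\pm1$ and one of the $w$ clauses. An *item* consists of:

- a color;
- an assignment to the variables of that color's clause which satisfies the clause;
- four *tags* $t_1,\dots,t_4\in[h]$.

There are at most $14wh^4$ items. Keep each independently with probability $p$, and let $K$ be the set of kept items.

A *check* is a pair $(e,t)\in[4]\times[h]$. It contains the items whose $e$'th tag is $t$. Let $\mathcal C\subseteq\mathbb Q^K$ consist of the vectors $u$ with the following two properties:

- For each check, the sum of $\mathrm{sign}(i)\,u_i$ over its kept items is zero.
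- The sum of $u_i$ over the kept items of a color is the same for all colors. We denote it by $\sigma(u)$.

Two distinct items *conflict* if they have the same color, or have the same sign and share a check, or give different values to a variable. A *solution* is a vector $y\in\mathcal C$ with $\sigma(y)=1$ and $y_iy_j=0$ for all conflicting $i,j$.

A solution is a 0/1 vector with one item of each color. These items define a satisfying assignment. For each $e$, their $e$'th tags form an element of $\Omega$. Conversely, a satisfying assignment and an element of $\Omega^4$ specify $2w$ items, which form a solution if all are kept.

**Lemma A1:** If the formula has exactly one satisfying assignment, then with probability at least $2/9-O(1/w)$ there is exactly one solution.

**Proof:** Let $Z$ be the number of solutions. By (4), $\mathbb EZ=\lambda$. For a set $B$ of colors let $\kappa_B$ be the probability that two independent uniform elements of $\Omega$ agree on $B$, and set

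$$q_B=\kappa_B(\bar h\bar w)^{|B|/2}.$$

Classify the ordered pairs of distinct elements of $\Omega^4$ by the set $B$ of colors where their items coincide. This set is never the set of all colors. Therefore

$$\mathbb E\,Z(Z-1)\le\sum_{|B|<2w}|\Omega|^8\kappa_B^4\,p^{4w-|B|}=\sum_{|B|<2w}\lambda^{2-|B|/(2w)}q_B^4\le\lambda^2+\sum_{0<|B|<2w}q_B^4. \tag{5}$$

Suppose that $B$ has $i$ positive and $j$ negative colors. A uniform element of $\Omega$ consists of a uniform injective $t^+$ and an independent uniform matching of negative to positive colors. Let $g$ be the number of matched pairs inside $B$ in the first sample, and let $\Delta=i+j-2g\ge|i-j|$. The probability of a given value of $g$ is

$$\binom ig\binom{w-i}{j-g}\Big/\binom wj\ \le\ w^{\Delta}\Big/\binom wj .$$

By symmetry the same bound holds with $i$ in place of $j$. So this probability is at most $w^\Delta\big(\binom wi\binom wj\big)^{-1/2}$.

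To agree on $B$, the second sample must match the same $g$ pairs and no other pair inside $B$. Given such a matching, $i+j-g\le w$ entries of its $t^+$ are prescribed. The conditional probability of agreement is thus at most

$$\frac1{(w)_g\,(h)_{i+j-g}}\le\bar w^{-g}\,\bar h^{-(i+j-g)}.$$

The inequality holds because the first factors of a falling factorial are the largest. Multiplying by $(\bar h\bar w)^{(i+j)/2}$ gives $(\bar w/\bar h)^{\Delta/2}\le w^{-2\Delta}$. Summing over $g$ we obtain

$$q_B\le2w^{-|i-j|}\Big(\binom wi\binom wj\Big)^{-1/2}.$$

The last sum in (5) is therefore at most

$$16\sum_{(i,j)\ne(0,0),(w,w)}w^{-4|i-j|}\Big(\binom wi\binom wj\Big)^{-1}=O(1/w).$$

Indeed, the $w-1$ diagonal terms are each at most $w^{-2}$, and the other terms are each at most $w^{-4}$. Finally,

$$\Pr(Z=1)\ge\mathbb EZ-\mathbb E\,Z(Z-1)\ge\lambda-\lambda^2-O(1/w)\ge 2/9-O(1/w).\qquad■$$

The *support* of a subspace is the union of the supports of its vectors.

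**Lemma A2:** With probability at least $0.988$, every subspace $U\subseteq\mathcal C$ of dimension $r\le w$ has support of size at least $r\delta$.

**Proof:** For a set $S$ of items, the *degree* of a check is the number of its items in $S$. Call $S$ *closed* if no check has degree 1. Join two items of $S$ if they share a check of degree 2, and consider the connected components. We first show that, with the stated probability, every nonempty closed $S\subseteq K$ with $|S|\le w^2$ has a component larger than $\delta$.

We count closed sets of size $z\le w^2$ whose components have sizes $c_1,c_2,\ldots\le\delta$. There are at most $2^z$ such sequences of sizes. Fix one, and list the items component by component. Each set gives at least $\prod c_i!\ge\prod(c_i/e)^{c_i}$ lists, where $e$ now denotes Euler's number. The colors and assignments in a list can be chosen in at most $(14w)^z$ ways.

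Now consider one of the four tags.

- The positions that lie in checks of degree 2 can be chosen in at most $2^z$ ways. Let $g$ be their number.
- These positions are paired within components, in at most $\prod c_i^{c_i/2}$ ways. The pairs receive values in at most $h^{g/2}$ ways.
- The other positions form groups of size at least 3. The groups and their values can be chosen in at most $z^{z-g}h^{(z-g)/3}\le h^{(z-g)/2}$ ways, since $z\le h^{1/6}$.

Each tag thus contributes a factor of at most $2^zh^{z/2}\prod c_i^{c_i/2}$. A given set is kept with probability $p^z$. The expected number of kept sets of size $z$ is at most

$$\Big(2\cdot14w\cdot16h^2\cdot e\delta\cdot\frac9{h^2w^2}\Big)^z\le0.011^z .$$

The sum over $z\ge1$ is less than $0.012$. Assume that no such set is kept.

We prove the lemma by induction on $r$, the case $r=0$ being trivial. Let $S$ be the support of $U$. If $|S|>w^2$ there is nothing to prove. The set $S$ is closed, since a check of degree 1 forces its item to vanish on $U$. So $S$ has a component with more than $\delta$ items.

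A check of degree 2 forces its two coordinates to agree on $U$ up to sign. Setting one coordinate of the component to zero therefore sets all of them to zero. This gives a subspace of dimension $r-1$ whose support has size at most $|S|-\delta$. Hence $|S|\ge r\delta$. ■

### 7.1 Symmetric tensors

Let $L_\ell$ be the space of symmetric tensors $\tau=(\tau_{i_1\dots i_\ell})$, indexed by $K^\ell$, with the following two properties:

- Every *fiber*, obtained by fixing all indices but one, belongs to $\mathcal C$.
- Every entry with two conflicting indices is zero.

We have $L_1=\mathcal C$. If $y$ is a solution then $y^{\otimes\ell}\in L_\ell$. For $\ell\ge2$, fixing one index of a tensor in $L_\ell$ gives a *slice*, which belongs to $L_{\ell-1}$.

The next lemma uses the interpolation argument that shows the exactness of the last level of the Sherali–Adams hierarchy [21].

**Lemma A3:** If the fibers of $\tau\in L_\ell$ span a space $U$ of dimension $s\le\ell-1$, then $\tau$ is a linear combination of tensors $y^{\otimes\ell}$, where each $y$ is a solution.

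**Proof:** View $\tau$ as the linear functional on forms of degree $\ell$ that sends $u_{i_1}\cdots u_{i_\ell}$ to $\tau_{i_1\dots i_\ell}$. In this notation $y^{\otimes\ell}$ is evaluation at $y$. Regard $\sigma$ as the linear form that sums the first color.

The functional $\tau$ vanishes on multiples of any linear form that is zero on $U$. It also vanishes on multiples of $u_iu_j$ for conflicting $i,j$. On $U$, the form $\sigma$ equals the sum over the color of $i$, and distinct items of one color conflict. Hence $\tau$ vanishes on multiples of $u_i^2-u_i\sigma$.

Suppose first that $\sigma$ is zero on $U$. Choose $s$ coordinates that form a basis of the dual space $U^*$. Each monomial of degree $\ell>s$ in these coordinates contains a square, so $\tau=0$.

Otherwise choose coordinates $z_1,\dots,z_{s-1}$ that together with $\sigma$ form a basis of $U^*$. Modulo the linear forms that are zero on $U$ and the relations $z_j^2=z_j\sigma$, every form of degree $\ell$ is a combination of the $2^{s-1}$ monomials

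$$\sigma^{\ell-|J|}\prod_{j\in J}z_j,\qquad J\subseteq[s-1].$$

For $\beta\in\{0,1\}^{s-1}$ let $y^\beta\in U$ be the vector with $\sigma=1$ and $z=\beta$. The evaluations at these $2^{s-1}$ vectors respect the same relations. By multilinear interpolation they are linearly independent on the monomials above. Hence $\tau=\sum_\beta c_\beta\,(y^\beta)^{\otimes\ell}$ for some coefficients $c_\beta$.

For conflicting $i,i'$ apply $\tau$ to the following form of degree $\ell$:

$$u_iu_{i'}\,\sigma^{\ell-s-1}\prod_{j:\beta_j=1}z_j\prod_{j:\beta_j=0}(\sigma-z_j).$$

This gives $c_\beta\,y^\beta_i\,y^\beta_{i'}=0$. So $y^\beta$ is a solution whenever $c_\beta\ne0$. ■

**Lemma A4:** Suppose that $y$ is the only solution, and that the conclusion of Lemma A2 holds. For $1\le\ell\le w$, every $\tau\in L_\ell$ that is not a multiple of $y^{\otimes\ell}$ has weight at least $(\ell-1)!\,\delta^\ell$.

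**Proof:** For $\ell=1$ this is Lemma A2 with $r=1$. For $\ell\ge2$ write $\tau$ as a matrix whose rows are its slices and whose columns are its fibers. By Lemma A3 this matrix has rank at least $\ell$.

Apply to all rows one linear map whose kernel is spanned by $y^{\otimes(\ell-1)}$. The new matrix has rank at least $\ell-1$. Its columns are combinations of the old columns, so they belong to $\mathcal C$. By Lemma A2 it has at least $(\ell-1)\delta$ nonzero rows.

Thus at least $(\ell-1)\delta$ slices of $\tau$ are not multiples of $y^{\otimes(\ell-1)}$. By induction each of them has weight at least $(\ell-2)!\,\delta^{\ell-1}$. Adding these weights proves the lemma. ■

**Proof of Theorem A:** Sample $K$ and output the equations of $L=L_\ell$. This takes time $w^{O(\ell)}$. The number of coordinates is $N=|K|^\ell\le(14w^{49})^\ell$, so $2N\le w^{50\ell}$ for $w\ge28$.

Suppose that the formula has exactly one satisfying assignment. For large $w$, the conclusions of Lemmas A1 and A2 hold together with probability at least $2/9-0.012-O(1/w)\ge1/5$. In that case let $y$ be the solution and let $f=y^{\otimes\ell}$. This is a 0/1 vector of weight $W=(2w)^\ell$. Its diagonal gives $y$, and hence the assignment. By Lemma A4, every vector of $L$ that is not a multiple of $f$ has weight at least $(\ell-1)!\,(w/10^6)^\ell=\Gamma W$. ■

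## REFERENCES

[1] P. Austrin and S. Khot. 2014. A simple deterministic reduction for the gap minimum distance of code problem. *IEEE Transactions on Information Theory* 60, 10.

[2] T. Bernholt. 2006. *Robust Estimators Are Hard to Compute.* Technical report, Universität Dortmund.

[3] V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren. 2025. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. In *Proceedings of FOCS*.

[4] *Centerpoints, Tverberg Partitions and Colorful Choices via Forster Decomposition.* 2026. arXiv:2612.19446.

[5] Z. Chen and Y. Cherapanamjeri. 2023. Statistical barriers to affine-equivariant estimation. arXiv:2310.10758.

[6] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart. 2016. Robust estimators in high dimensions without the computational intractability. In *Proceedings of FOCS*.

[7] I. Dumer, D. Micciancio, and M. Sudan. 2003. Hardness of approximating the minimum distance of a linear code. *IEEE Transactions on Information Theory* 49, 1.

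[8] K. Dutta and K. Pisula. 2026. Near-optimal centerpoints in polynomial time in the ambient dimension. arXiv:2611.24780.

[9] *Exact Tverberg Partitions and Colorful Carathéodory in Polynomial Time.* 2026. arXiv:2612.17339.

[10] U. Feige, J. H. Kim, and E. Ofek. 2006. Witnesses for non-satisfiability of dense random 3CNF formulas. In *Proceedings of FOCS*.

[11] A. Frank and É. Tardos. 1987. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7, 1.

[12] M. Hardt and A. Moitra. 2013. Algorithms and hardness for robust subspace recovery. In *Proceedings of COLT*.

[13] B. He, G. Wan, R. Jin, and H. Schweitzer. 2020. The bias method for robust centered principal component analysis. Manuscript. An earlier version by He, Wan and Schweitzer is arXiv:1911.08024.

[14] M. Hubert, P. J. Rousseeuw, and T. Verdonck. 2012. A deterministic algorithm for robust location and scatter. *Journal of Computational and Graphical Statistics* 21, 3.

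[15] L. Khachiyan. 1995. On the complexity of approximating extremal determinants in matrices. *Journal of Complexity* 11, 1.

[16] A. K. Lenstra, H. W. Lenstra, and L. Lovász. 1982. Factoring polynomials with rational coefficients. *Mathematische Annalen* 261.

[17] H. P. Lopuhaä and P. J. Rousseeuw. 1991. Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. *Annals of Statistics* 19, 1.

[18] R. A. Maronna. 1976. Robust M-estimators of multivariate location and scatter. *Annals of Statistics* 4, 1.

[19] P. J. Rousseeuw and A. M. Leroy. 1987. *Robust Regression and Outlier Detection.* Wiley, New York.

[20] P. J. Rousseeuw and K. Van Driessen. 1999. A fast algorithm for the minimum covariance determinant estimator. *Technometrics* 41, 3.

[21] H. D. Sherali and W. P. Adams. 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics* 3, 3.

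[22] K. Simonov, F. V. Fomin, P. A. Golovach, and F. Panolan. 2019. Refined complexity of PCA with outliers. In *Proceedings of ICML*, PMLR 97, 5818–5826.

[23] L. G. Valiant and V. V. Vazirani. 1986. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47.
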